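# Max-Margin ReLU Networks Do Not Adapt to Low-Dimensional Labels When Classes Touch

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer ReLU networks trained with vanishing weight decay maximize a margin in variation norm. When a gap separates the classes, this classifier has guarantees that are unaffected by irrelevant input coordinates, a standard explanation for the advantage of feature learning over kernels. Does this adaptivity survive when the classes touch? What is the learning curve in that case? We show that adaptivity is lost. For Gaussian inputs in dimension $d\ge4$ labeled by the sign of one coordinate, every max-margin network has test error $n^{-(d+2)/(3d)}$ up to logarithmic factors, although a linear classifier achieves nearly $n^{-1}$. For every smooth boundary, whatever its intrinsic dimension, we determine the exponent of the margin and place the exponent of the error between $\frac13+\frac{2}{3(d+3)}$ and $\frac13+\frac2{3d}$.

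## 1 INTRODUCTION

Labels often depend on a few directions of a large input space. A good learning method should find those directions and disregard the others. Neural networks are thought to do so, because their first layer can align with what matters.

We examine this belief in noiseless binary classification. An input $X\in\mathbb R^d$ has density $\rho$ and label $Y=f^*(X)\in\{-1,1\}$. From $n$ independent samples $(X_i,Y_i)$, one builds a score $g:\mathbb R^d\to\mathbb R$, whose test error is
$$\mathcal R(g)=\mathbb P\big(Yg(X)\le0\big).$$
We look for the exponent $\beta$ such that this error behaves as $n^{-\beta}$ when $d$ is fixed and $n$ grows.

### 1.1 Max-Margin Networks

Let $\sigma(u)=\max(u,0)$. A two-layer network of arbitrary width is a finite signed measure $\mu$ on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, with score
$$g_\mu(x)=\int\sigma\big(\theta\cdot(x,1)\big)\,d\mu(\theta).$$
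Its norm $\|\mu\|$ is its total variation, and its width is the size of its support. By homogeneity, a neuron $a\,\sigma(\theta\cdot(x,1))$ with unnormalized $\theta$ costs $|a||\theta|$. This is also its weight decay penalty $(a^2+|\theta|^2)/2$ after optimal rescaling.

We call $\mu$ *separating* if $Y_ig_\mu(X_i)\ge1$ for all $i$, and set
$$V_n=\min\{\|\mu\|:\mu\text{ is separating}\}.\tag{1}$$
The minimizers are the *max-margin networks*, and $1/V_n$ is their margin. Global minimizers of the logistic loss approach this margin as weight decay vanishes, provided the width exceeds $n$ (Wei et al., 2019). Under convergence and regularity assumptions, this kind of margin maximization also describes unregularized gradient flow at infinite width (Chizat and Bach, 2020).

### 1.2 Adaptivity to Low-Dimensional Structure

The variation norm of a function does not increase when irrelevant variables are added, which is the basis of the adaptivity results of Bach (2017). Chizat and Bach (2020) applied this fact to (1). If a $k$-dimensional projection separates the classes by a positive distance, they bound the test error by roughly $n^{-1/2}$, with a constant that depends on $k$ and not on $d$.

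When the classes touch, the distance between the two labeled samples shrinks with $n$. For a half-space, it is of order $1/n$ along the informative direction, and the bound becomes vacuous.

### 1.3 Learning Curves without a Gap

Touching classes have been studied through scaling arguments and experiments. For support vector machines whose kernel has a singularity of order $\xi\in(0,2)$, Paccolat et al. (2021a) predicted $\beta=(d-1+\xi)/(3d-3+\xi)$.

Paccolat et al. (2021b) considered two-layer networks trained with the hinge loss on labels that depend on one coordinate. They predicted $\beta=d/(3d-2)$ in the lazy regime. In the feature regime, they argued that irrelevant weights are compressed by a factor $\sqrt n$, which leads to $\beta=(2d-1)/(3d-2)$. Their dynamics stop once the data are fitted. For the long-time limit (1), they refer to the dimension-independent guarantees above. To our knowledge, the learning curve of that limit has remained unknown, even for a half-space.

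### 1.4 Contribution

Suppose that $d\ge4$ and that the density is positive on part of the boundary between the classes. We prove the following statements, all up to logarithmic factors.

- For every smooth boundary, the margin is $n^{-(d+2)/(3d)}$, and the test error lies between $n^{-(d+2)/(3d)}$ and $n^{-(d+5)/(3d+9)}$. The error bounds also hold for approximate margin maximizers.
- For a half-space through the origin, the test error of every max-margin network is $n^{-(d+2)/(3d)}$.
- Such a network has at least $n^{2(d-1)/(3d)}$ neurons, and does not compress its irrelevant weights.

The exponent is therefore governed by the ambient dimension, and tends to $1/3$ as that dimension grows. We also treat densities that vanish at the boundary to any finite order.

**Outline.** A smooth score with slope $1/\Delta$ across the boundary fits all the samples outside a band of width $\Delta$. Projected on the boundary, the $N\approx n\Delta$ remaining samples carry essentially random labels. Memorizing them in dimension $d-1$ costs $N^{(d+2)/(2d-2)}$, so we expect
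$$V_n\approx\min_\Delta\Big\{\Delta^{-1}+(n\Delta)^{\frac{d+2}{2d-2}}\Big\}.$$
This picture of a thin band in which labels are memorized is due to Paccolat et al. (2021a), in the kernel setting. Turning it into a theorem about (1) requires two tools. A cancellation inequality shows that a network of small norm cannot memorize with narrow spikes, so it must misclassify much of the band. A monotonicity property then reduces the upper bound for half-spaces from dimension $d$ to dimension $d-1$.

## 2 LEARNING CURVES OF MAX-MARGIN NETWORKS

Throughout, $d\ge4$, $m=d-1$ and $L=\log n$. The letters $c$ and $C$ denote positive constants that depend only on the data distribution and may change between occurrences. Statements that involve $n$ hold for all sufficiently large $n$. Proofs are in Appendix A.

### 2.1 Separating the Data with a Small Norm

**Assumption 1** (Smooth boundary). *We have $f^*=\operatorname{sign}\psi$, where $\psi\in C^\infty(\mathbb R^d)$ and each of its derivatives are bounded, and $\inf(|\psi|+|\nabla\psi|)>0$.*

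**Assumption 2** (Touching classes). *For some $\kappa\ge1$, we have $\rho(x)\le C|\psi(x)|^{\kappa-1}e^{-c|x|}$ everywhere, and $\rho(x)\ge c|\psi(x)|^{\kappa-1}$ in a neighborhood of some zero $x_0$ of $\psi$.*

**Example 1.** Standard Gaussian inputs satisfy both assumptions with $\kappa=1$ for the half-space $\psi=\tanh x_1$, for a stripe $\psi=\tanh((x_1-a)(x_1-b))$ with $a\ne b$, and for the cylinders and spheres $\psi=\tanh(x_1^2+\dots+x_k^2-1)$. The same holds for uniform inputs on a cube whose interior meets the boundary.

Our rates are expressed through
$$p=\frac{2(d-1)}{d+2},\qquad q=\frac{2d}{d+3},\qquad B_n=n^{\frac1{\kappa+p}},\qquad r=B_n^{-\frac2{d+2}}.$$
Here $1/B_n$ is the width of the band, and $r$ is the spacing of the samples inside it. These quantities satisfy
$$nB_n^{-\kappa}=B_n^p=r^{-m},\qquad B_n^2=r^{-m-3}.\tag{2}$$

We build networks from smooth functions through a known embedding (Bach, 2017; Mao et al., 2024), for which we need the dependence on the radius. Let $\|\cdot\|_H$ denote the norm of the Sobolev space $H^{(d+3)/2}(\mathbb R^d)$.

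**Lemma 1** (Sobolev embedding). *For $g\in C_c^\infty(\mathbb R^d)$ and $R\ge1$, there is a network $\mu$ with $g_\mu=g$ on $\{|x|\le R\}$ and $\|\mu\|\le CR^{3/2}\|g\|_H$.*

**Proposition 1** (Cost of separation). *Under Assumptions 1 and 2, with probability at least $1-C/L^2$, there is a separating network $\mu$ with $\|\mu\|\le L^CB_n$ and $\mathcal R(g_\mu)\le CB_n^p/n$.*

### 2.2 Memorization Forces Errors

We now work near $x_0$. After permuting and reflecting coordinates, the implicit function theorem describes the boundary as a smooth graph $x_1=\gamma(z)$ over a small closed cube $Z\subset\mathbb R^m$. Write $x=(\gamma(z)+t,z)$, a change of variables that preserves volume. For some $t_0>0$,
$$f^*(x)=\operatorname{sign}t\quad\text{and}\quad\rho(x)\ge c|t|^{\kappa-1}\qquad(z\in Z,\ 0<|t|\le t_0).\tag{3}$$
The traces of a neuron and of a network on the boundary are
$$h_\theta(z)=\sigma\big(\theta\cdot(\gamma(z),z,1)\big),\qquad F_\mu=\int h_\theta\,d\mu(\theta).$$
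Since every normalized neuron is $1$-Lipschitz,
$$|g_\mu(\gamma(z)+t,z)-F_\mu(z)|\le\|\mu\|\,|t|.\tag{4}$$

Divide $Z$ into a grid of cubes $Q$ of side $\ell\le1$. Let $e_Q(h)$ be the uniform distance on $Q$ from $h$ to the affine functions.

**Lemma 2** (Neurons are nearly affine on most cubes). *For every $\theta\in\mathbb S^d$, we have $\max_Qe_Q(h_\theta)\le C\ell$ and $\sum_Qe_Q(h_\theta)\le C\ell^{2-m}$.*

A network of norm $B_n$ may still be far from affine on every cube, because the deviations of its neurons can add up. However, those deviations cannot correlate well with random signs.

**Lemma 3** (Cancellation). *Let $\ell\ge1/n$ and $M\le n$. Let $\Lambda_1,\dots,\Lambda_M$ be independent random signed measures, each symmetric in law and of total variation at most $C$. Suppose that $\Lambda_j$ vanishes on affine functions and is supported in a possibly random grid cube $Q_j$. Suppose also that $\sum_j\mathbb P(Q_j=Q)\le\lambda$ for every $Q$. Then, with probability at least $1-1/n$,*
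$$\sup_{\theta\in\mathbb S^d}\Big|\sum_j\Lambda_j(h_\theta)\Big|\le CL\Big(\sqrt{\lambda\ell^{3-m}}+\ell\Big).$$

To cover approximate maximizers, we allow norms larger than $B_n$. Put $\varepsilon=1/(6(\kappa+2)^2)$. A *budget* is a deterministic number $B\in[B_n,n^{2\varepsilon}B_n]$, and we associate with it the factor $T=LB/B_n$. For half-spaces, we write $\theta=(v,w,b)$, where $v$ is the weight of $x_1$, the vector $w\in\mathbb R^m$ holds the other weights, and $b$ is the bias.

**Proposition 2** (Lower bounds). *Let Assumptions 1 and 2 hold, and fix a budget $B$. With probability at least $1-C/n$, every separating $\mu$ with $\|\mu\|\le B$ satisfies*
$$\|\mu\|\ge T^{-C}B_n\qquad\text{and}\qquad\mathcal R(g_\mu)\ge T^{-C}B_n^p/n.$$
*If $f^*(x)=\operatorname{sign}x_1$, it also satisfies $\int|w|\,d|\mu|\ge T^{-C}B_n$.*

### 2.3 Upper Bounds through Slicing

The following covering estimate is a consequence of the zonoid approximation theorem of Matoušek (1996) and Siegel (2025).

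**Lemma 4** (Covering numbers). *Let $k\in\{d-1,d\}$ and $B,R\ge2$. On the ball of radius $R$ in $\mathbb R^k$, the scores of networks of norm at most $B$ have a uniform $1/4$-net of log-cardinality at most $C(BR)^{2k/(k+3)}\log(BR)$. For those of width at most $M$, the bound can be replaced by $CM\log(MBR)$.*

With $k=d$, this lemma produces the exponent $q$. To obtain $p$, we will apply it to slices of dimension $d-1$.

**Assumption 3** (Half-space). *We have $f^*(x)=\operatorname{sign}x_1$, and $\rho(t,z)\le C\rho(t/2,z)$ for all $(t,z)\in\mathbb R\times\mathbb R^m$.*

The density condition holds for the standard Gaussian and for uniform distributions on $[-1,1]^d$ or on a centered ball. As (1) is rotation invariant, the choice of the first coordinate is immaterial.

**Lemma 5** (Monotonicity). *If $f^*(x)=\operatorname{sign}x_1$, the score of every max-margin network is nondecreasing in $x_1$.*

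A positive sample therefore constrains every slice above it, and a negative sample every slice below it.

**Proposition 3** (Upper bounds). *Let Assumptions 1 and 2 hold, and fix a budget $B$. With probability at least $1-C/n$, every separating $\mu$ with $\|\mu\|\le B$ has the following properties.*

1. *$\mathcal R(g_\mu)\le L^CB^q/n$.*
2. *If its width is $M\le n$, then $\mathcal R(g_\mu)\le CML/n$.*
3. *If Assumption 3 holds and $g_\mu$ is nondecreasing in $x_1$, then $\mathcal R(g_\mu)\le L^CB^p/n$.*

### 2.4 Margin and Test Error

Call a network *$K$-optimal* if it is separating and has norm at most $KV_n$. The three propositions combine into our main results.

**Theorem 1** (Smooth boundaries). *Let Assumptions 1 and 2 hold, and fix $K\in[1,n^\varepsilon]$. With probability at least $1-1/L$, we have $L^{-C}B_n\le V_n\le L^CB_n$, and every $K$-optimal network satisfies*
$$(KL)^{-C}\,n^{-\frac{\kappa}{\kappa+p}}\;\le\;\mathcal R(g_\mu)\;\le\;(KL)^{C}\,n^{-\frac{\kappa+p-q}{\kappa+p}}.$$
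*For $\kappa=1$, we have $B_n=n^{(d+2)/(3d)}$, and the two exponents are $\frac13+\frac2{3d}$ and $\frac13+\frac2{3(d+3)}$.*

**Theorem 2** (Exact exponent for half-spaces). *Under Assumptions 1, 2 and 3, with probability at least $1-1/L$, every max-margin network satisfies*
$$L^{-C}\,n^{-\frac{\kappa}{\kappa+p}}\;\le\;\mathcal R(g_\mu)\;\le\;L^{C}\,n^{-\frac{\kappa}{\kappa+p}}.$$
*For standard Gaussian inputs, the exponent is $(d+2)/(3d)$.*

**Corollary 1** (No sparsity and no compression). *Under Assumptions 1 and 2, with probability at least $1-1/L$, every max-margin network has width at least $L^{-C}n^{p/(\kappa+p)}$. If $f^*(x)=\operatorname{sign}x_1$, it also satisfies $\int|w|\,d|\mu|\ge L^{-C}\|\mu\|$.*

For half-spaces, any linear classifier that fits the sample has error $O(L/n)$ with high probability. Margin maximization is polynomially worse for every finite $\kappa$, so a thinning of the density near the boundary does not repair it.

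The loss of adaptivity extends to curved boundaries. Take any problem in $\mathbb R^k$, with $k\ge4$, that satisfies Assumptions 1 and 2 with $\kappa=1$. Append at least four independent Gaussian coordinates, which preserves the assumptions. The error exponent was at least $\frac13+\frac2{3(k+3)}$, and it becomes at most $\frac13+\frac2{3(k+4)}$.

### 2.5 Prior Negative Results and Predictions

The closest rigorous work is that of Ardeshir et al. (2023). For parities on the hypercube in growing dimension, they show that interpolants of minimal variation norm are not ridge functions and are statistically suboptimal. We find that such a failure already occurs for half-spaces in fixed dimension, and we identify its exponent. Petrini et al. (2022) give related evidence in regression. In the other direction, Lyu et al. (2021) show that the max-margin leaky ReLU network without biases is linear on linearly separable samples that are exactly symmetric under $x\mapsto-x$. Independent samples do not have that symmetry.

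For $\kappa=1$, our exponent is what the formula of Paccolat et al. (2021a) gives when extrapolated to $\xi=3$. This is the order of the singularity of the kernel obtained by *freezing* a random ReLU first layer.

The exponent $(2d-1)/(3d-2)$ of Paccolat et al. (2021b) is larger than ours. Their training procedure is different, so there is no contradiction. Theorem 1 does imply that a separating network with such a learning curve misses the optimal margin by a power of $n$. Driving it to the optimal margin would undo its advantage.

## 3 LIMITATIONS

**What Is the Exact Exponent for Other Boundaries?** Beyond half-spaces, our error exponents for $\kappa=1$ differ by $2/(d(d+3))$, and we do not close this gap. By Proposition 1, the lower bound on the error is attained by some $L^C$-optimal network for every smooth boundary. We have not shown that exact maximizers attain it.

**What about Other Dimensions?** Our construction requires $d\ge4$, because close pairs of samples are too costly for it in lower dimension. The constants and the powers of the logarithm depend on $d$, so the results do not address dimensions that grow with $n$.

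**Does Gradient Descent Reach These Networks?** We analyze exact and approximate global solutions of (1). A practical training run may stop far from them, and our results suggest that this can be beneficial.

## 4 CONCLUSIONS

When classes touch, the cheapest way for a two-layer ReLU network to fit the samples nearest to the boundary is to memorize them using every available coordinate. As a result, the ambient dimension sets the exponent of the margin for every smooth boundary, and the exponent of the test error for half-spaces. The adaptivity of max-margin networks thus depends on the gap assumed in earlier guarantees. It would be interesting to know whether deeper networks behave in the same way, and at which point of training an early compression of irrelevant weights is lost.

## A PROOFS

Outside the proofs of Lemmas 1 and 4, we take $R=L^2$. Assumption 2 then gives $\mathbb P(|X|>R)\le n^{-3}$.

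### A.1 Proof of Lemma 1

Fourier inversion in polar coordinates gives
$$g(x)=\int_{\mathbb S^{d-1}}G_\omega(\omega\cdot x)\,d\omega,\qquad G_\omega(u)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat g(s\omega)\,e^{isu}|s|^{d-1}ds.$$
Each $G_\omega$ is real and smooth. By Plancherel's identity,
$$\int\|G_\omega\|_{H^2(\mathbb R)}^2\,d\omega\le C\int_{\mathbb R^d}(1+|\zeta|^2)^2|\zeta|^{d-1}|\hat g(\zeta)|^2d\zeta\le C\|g\|_H^2.$$
For $|u|\le R$, Taylor's formula reads
$$G_\omega(u)=G_\omega(-R)\,\sigma(1)+G_\omega'(-R)\,\sigma(u+R)+\int_{-R}^RG_\omega''(b)\,\sigma(u-b)\,db.$$
With $u=\omega\cdot x$, every neuron in this formula has a parameter of length at most $2R$. The Cauchy–Schwarz inequality and the embedding of $H^2(\mathbb R)$ into $W^{1,\infty}(\mathbb R)$ bound the total cost by $CR^{3/2}\|G_\omega\|_{H^2}$. Integrating over $\omega$ and using Cauchy–Schwarz again proves the lemma. ∎

The samples are almost surely distinct, so the lemma shows that (1) is feasible. The minimum is attained by weak-$*$ compactness.

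### A.2 Proof of Proposition 1

Let $\Delta=1/B_n$ and $U=\{|\psi|<\Delta\}$. By Assumption 1, $|\nabla\psi|\ge c$ on $U$. On any ball of sufficiently small fixed radius that meets $U$, one partial derivative of $\psi$ is therefore bounded away from zero. Inside that ball, each line parallel to the corresponding axis meets $U$ in a set of length at most $C\Delta$.

The density is bounded, and is at most $C\Delta^{\kappa-1}e^{-c|x|}$ on $U$. Hence, for every $x$ and every $\ell\le1$,
$$\mathbb P\big(X\in U,\ |X-x|\le\ell\big)\le C\min(\Delta^\kappa\ell^m,\ell^d).$$
Summing over a fixed grid with the exponential weight also gives $\mathbb P(X\in U)\le C\Delta^\kappa$.

Let $I=\{i:X_i\in U\}$. For $i\in I$, set $\ell_i=\min\big(r,\min_{j\in I\setminus\{i\}}|X_i-X_j|\big)$. For $\ell<r$, a union bound, (2) and $d\ge4$ give
$$\mathbb P(\ell_i\le\ell\mid X_i)\le C\min\big((\ell/r)^3,\ n\ell^4\big).$$
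Splitting the following integral at $\ell=1/n$, we obtain
$$\mathbb E[\ell_i^{-3}\mid X_i]=r^{-3}+3\int_0^r\mathbb P(\ell_i\le\ell\mid X_i)\,\ell^{-4}d\ell\le CLr^{-3}.$$
Thus $\mathbb E\sum_{i\in I}\ell_i^{-3}\le CLr^{-m-3}=CLB_n^2$. With probability at least $1-C/L^2$, this sum is at most $L^3B_n^2$ and all samples satisfy $|X_i|\le R$. We work on this event.

As in Rakhlin and Zhai (2019), we use bumps whose radii are set by nearest-neighbor distances. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$, supported in the unit ball and equal to one on the ball of radius $1/2$. Define
$$g(x)=2B_n\,\psi(x)\,\varphi\Big(\frac x{2R}\Big)+\sum_{i\in I}Y_i\,\varphi\Big(\frac{3(x-X_i)}{\ell_i}\Big).$$
The bumps have disjoint supports. It follows that $Y_ig(X_i)\ge1$ for $i\in I$, and that $f^*(x)g(x)\ge2-1$ whenever $x\notin U$ and $|x|\le R$.

By scaling, the $i$-th bump has squared $H$-norm at most $C\ell_i^{-3}$. Squared norms of functions with disjoint supports add up to a constant factor. This is immediate for integer smoothness. For fractional smoothness, it follows from the Slobodeckij double integral, since at most two of the functions contribute at any pair of points. Consequently,
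$$\|g\|_H^2\le C\big(R^dB_n^2+L^3B_n^2\big).$$
Lemma 1 provides a network of norm at most $L^CB_n$ that agrees with $g$ on $\{|x|\le R\}$. It is separating, and its error is at most $\mathbb P(X\in U)+n^{-3}\le CB_n^p/n$. ∎

### A.3 Proof of Lemma 2

The first bound holds because $h_\theta$ is $C$-Lipschitz.

The functions $z\mapsto\theta\cdot(\gamma(z),z,1)$ have uniformly bounded second derivatives on $Z$. For a suitable constant, $G(z)=h_\theta(z)+C|z|^2$ is thus the maximum of two convex functions. It is convex and $C$-Lipschitz, and $e_Q(h_\theta)\le e_Q(G)+C\ell^2$. The terms $C\ell^2$ sum to $C\ell^{2-m}$, so it remains to treat $G$.

Let $A$ be a supporting affine function of $G$ at the center $z_Q$ of $Q$. The nonnegative convex function $G-A$ attains its maximum over $Q$ at a vertex. Therefore
$$e_Q(G)\le\sum_{\omega\in\{-1,1\}^m}\Big[G\big(z_Q+\tfrac\ell2\omega\big)+G\big(z_Q-\tfrac\ell2\omega\big)-2G(z_Q)\Big].$$
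Fix $\omega$. The centers lie on at most $C\ell^{1-m}$ lines of direction $\omega$. On each line, the segments $[z_Q-\ell\omega/2,\,z_Q+\ell\omega/2]$ have disjoint interiors. Each bracket is at most $C\ell$ times the increase of the slope of $G$ along its segment, and the total increase along a line is at most $C$. Summing over lines and over $\omega$ gives $C\ell^{2-m}$. ∎

### A.4 Proof of Lemma 3

Fix $\theta$. The variables $\Lambda_j(h_\theta)$ are independent and centered, and $|\Lambda_j(h_\theta)|\le Ce_{Q_j}(h_\theta)\le C\ell$. By Lemma 2, the sum of their variances is at most
$$C\lambda\sum_Qe_Q(h_\theta)^2\le C\lambda\ell^{3-m}.$$
Bernstein's inequality and a union bound give the claim on an $n^{-2}$-net of $\mathbb S^d$, which has at most $Cn^{2d}$ points. The sum is $Cn$-Lipschitz in $\theta$, so passing to the whole sphere adds at most $C/n\le C\ell$. ∎

### A.5 Proof of Proposition 2

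**Step 1: random labels on the boundary.** By (3), the law of $X$ dominates the measure with density $c|t|^{\kappa-1}$ on $\{z\in Z,\ |t|\le1/(2B)\}$. This measure has mass $c_1B^{-\kappa}$ for a constant $c_1>0$. We may therefore generate each sample from a mixture that selects the normalized version of this measure with probability $c_1B^{-\kappa}$.

Put $N=\lceil c_1nB^{-\kappa}/2\rceil$. By (2) and the choice of $\varepsilon$,
$$cT^{-\kappa}r^{-m}\le N\le Cr^{-m},\qquad N\ge n^c.\tag{5}$$
By Chernoff's bound, at least $N$ samples come from this component with probability at least $1-1/n$. Condition on the mixture indicators, keep the first $N$ such samples, and denote their boundary coordinates and labels by $(z_i,y_i)$. The $z_i$ are independent and uniform on $Z$. The $y_i$ are independent fair signs, independent of the $z_i$.

By (4), every separating $\mu$ with $\|\mu\|\le B$ satisfies
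$$y_iF_\mu(z_i)\ge\tfrac12\qquad(i\le N).\tag{6}$$
None of the events used below depends on $\mu$. Grid sizes are chosen within a factor two of the stated values, so that they divide the side of $Z$.

**Step 2: the norm.** Take a grid with $\ell=(L^2/N)^{1/m}$. With probability at least $1-1/n$, every cube contains at least $m+2$ of the $z_i$. Condition on the $z_i$, and let $J_Q$ be the first $m+2$ indices that fall in $Q$.

These points are affinely dependent. Choose coefficients with
$$\sum_{i\in J_Q}a_i(z_i,1)=0,\qquad\sum_{i\in J_Q}|a_i|=1.$$
Almost surely the points are in general position, so no $a_i$ vanishes. Set $s_Q=1$ if $y_i=\operatorname{sign}a_i$ for all $i\in J_Q$, set $s_Q=-1$ if $y_i=-\operatorname{sign}a_i$ for all $i\in J_Q$, and set $s_Q=0$ otherwise. The $s_Q$ are independent and symmetric, and each is nonzero with probability $2^{-m-1}$. With probability at least $1-1/n$, at least $c\ell^{-m}$ of them are nonzero.

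Let $\Lambda_Q=s_Q\sum_{i\in J_Q}a_i\delta_{z_i}$ and $S(\theta)=\sum_Q\Lambda_Q(h_\theta)$. By (6), $\Lambda_Q(F_\mu)\ge1/2$ whenever $s_Q\ne0$. Lemma 3 with $\lambda=1$ gives $\sup|S|\le CL\ell^{(3-m)/2}$. Hence
$$c\ell^{-m}\le\int S\,d\mu\le CL\ell^{(3-m)/2}\|\mu\|.\tag{7}$$
Together with (2) and (5), this yields $\|\mu\|\ge c\ell^{-(m+3)/2}/L\ge T^{-C}B_n$.

If $f^*(x)=\operatorname{sign}x_1$, then $\gamma=0$ and $h_\theta(z)=\sigma(w\cdot z+b)$. When $|b|>|w|\max_Z|z|$, this function is affine on $Z$, so $S(\theta)=0$. Otherwise $|(w,b)|\le C|w|$, and homogeneity gives $|S(\theta)|\le C|w|\sup|S|$. We can thus replace $\|\mu\|$ by $\int|w|\,d|\mu|$ in (7).

**Step 3: the trace is large on average.** Now take a finer grid, with $\ell=T^{-\kappa-2}r$. We have $\ell\ge1/n$, because $T\le n^{3\varepsilon}$ and $r\ge n^{-1/6}$.

Let $\Pi_Q$ be the orthogonal projection of $L^2(Q)$ onto the affine functions. By scaling, its integral kernel is bounded by $C\ell^{-m}$. Let $Q_i$ be the cube that contains $z_i$, and define
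$$\Lambda_i(F)=y_i\big(F(z_i)-(\Pi_{Q_i}F)(z_i)\big).$$
We no longer condition on the $z_i$. The $\Lambda_i$ then satisfy the hypotheses of Lemma 3 with $\lambda=CN\ell^m$. With probability at least $1-1/n$, every $\mu$ of norm at most $B$ obeys
$$\Big|\sum_i\Lambda_i(F_\mu)\Big|\le CBL\big(\sqrt{N\ell^3}+\ell\big)\le CT^{-\kappa-1}r^{-m}\le\frac N4.$$
The second inequality uses $BL=TB_n$, $B_nr^{(3-m)/2}=r^{-m}$ and $B_nr\le r^{-m}$. The third uses (5) and $T\ge L$. In view of (6),
$$\sum_iy_i(\Pi_{Q_i}F_\mu)(z_i)\ge N/4.$$

Since $N\ell^m\le C$, with probability at least $1-1/n$ no cube contains more than $L^2$ of the $z_i$. The left-hand side is then at most $CL^2\ell^{-m}\int_Z|F_\mu|$. We conclude that
$$\int_Z|F_\mu(z)|\,dz\ge cN\ell^m/L^2\ge T^{-C}.\tag{8}$$

**Step 4: from the trace to the error.** We combine Lipschitz continuity with a lower bound on the mass, in the manner of Cabannes and Vigogna (2023, Lemma 2). By (4), $g_\mu(\gamma(z)+t,z)$ has the sign of $F_\mu(z)$ whenever $|t|<|F_\mu(z)|/B$. The label changes at $t=0$, so the prediction is wrong on one side of the boundary.

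As $|F_\mu|\le CB$ on $Z$, we have $\min(t_0,|F_\mu|/B)\ge c|F_\mu|/B$. By (3), Jensen's inequality and (8),
$$\mathcal R(g_\mu)\ge c\int_Z\Big(\frac{|F_\mu(z)|}B\Big)^\kappa dz\ge T^{-C}B_n^{-\kappa}=T^{-C}B_n^p/n.$$
The excluded events have total probability at most $C/n$. ∎

### A.6 Proof of Lemma 4

Consider first a network of width at most $M$ and norm at most $2B$. Round its directions to a net of $\mathbb S^k$ with mesh $c/(BR)$, and its masses to multiples of $c/(MR)$. The score changes by at most $1/8$ on the ball, and there are at most $(CMBR)^{(k+1)M}$ possible outcomes. This proves the second claim.

For the first, we use the following theorem of Siegel (2025), proved by Matoušek (1996) up to a logarithm in low dimensions. For every probability measure $\nu$ on $\mathbb S^k$ and every $M\ge1$, there is a probability measure $\nu'$ on $\mathbb S^k$ with at most $M$ atoms such that
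$$\sup_{u\in\mathbb S^k}\Big|\int|\theta\cdot u|\,d(\nu-\nu')(\theta)\Big|\le C_kM^{-\frac{k+3}{2k}}.$$
Write $\sigma(u)=(|u|+u)/2$, and apply the theorem to the normalized positive and negative parts of $\mu$. An absolute value requires two neurons, and so does the remaining affine term. Hence $g_\mu$ lies within $CBRM^{-(k+3)/(2k)}$ of a network of width at most $4M+2$ and norm at most $2B$.

Choose $M$ of order $(BR)^{2k/(k+3)}$ so that this distance is at most $1/8$, and round as above. ∎

### A.7 Proof of Lemma 5

Let $\mu=\mu^+-\mu^-$ be the Jordan decomposition of a minimizer. Call a neuron $(v,w,b)$ *misaligned* if it belongs to $\mu^+$ and has $v<0$, or belongs to $\mu^-$ and has $v>0$. Replace every misaligned neuron by $(0,w,b)$.

Because $\sigma$ is nondecreasing, this replacement can only raise the score where $x_1>0$, and can only lower it where $x_1<0$. The new network is therefore separating. The cost of each modified neuron is multiplied by $\sqrt{1-v^2}<1$. By minimality, misaligned neurons have zero mass. All the other neurons contribute nondecreasing functions of $x_1$. ∎

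### A.8 Proof of Proposition 3

A set of probability $\delta$ contains no sample with probability at most $e^{-n\delta}$. For any deterministic finite family $\mathcal A$ of sets, it follows that, with probability at least $1-n^{-2}$,
$$\mathbb P(X\in A)\le\frac{\log|\mathcal A|+2L}{n}\quad\text{for every }A\in\mathcal A\text{ that contains no sample.}\tag{9}$$

**Claims 1 and 2.** For each $u$ in the net of Lemma 4 with $k=d$, let
$$A_u=\{x:|x|\le R,\ f^*(x)u(x)\le1/2\}.$$
If $\mu$ is separating and $u$ is within $1/4$ of $g_\mu$, then $A_u$ contains no sample. It also contains every misclassified point of the ball. Thus (9) gives $\mathcal R(g_\mu)\le C(BR)^qL/n+n^{-3}$, which is the first claim. The second follows from the nets for width $M$ and a union bound over $M\le n$.

**Claim 3.** Let $\tau$ range over the $O(L)$ numbers $2^j/n$ in $[1/n,R]$. The slice $z\mapsto g_\mu(\tau,z)$ is a network on $\mathbb R^m$ with neurons $(w,b+v\tau)$, so its norm is at most $2RB$. By Lemma 4 with $k=m$, these slices have a $1/4$-net on $\{|z|\le R\}$ of log-cardinality at most $L^CB^p$. Apply (9) to the sets
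$$A_{\tau,u}=\{(t,z):\tau/2\le t<\tau,\ |z|\le R,\ u(z)\le1/2\},$$
where $u$ ranges over this net.

Fix $\tau$, and let $u$ be within $1/4$ of the slice. By monotonicity, a sample $(t,z)$ with $0<t<\tau$ satisfies $g_\mu(\tau,z)\ge g_\mu(t,z)\ge1$. Hence $A_{\tau,u}$ contains no sample, and has probability at most $L^CB^p/n$.

Now let $(t,z)$ be misclassified, with $\tau\le t<2\tau$ and $|z|\le R$. Monotonicity gives $g_\mu(\tau,z)\le g_\mu(t,z)\le0$, so $(t/2,z)\in A_{\tau,u}$. By Assumption 3 and a change of variables, such points have probability at most $C\,\mathbb P(X\in A_{\tau,u})$.

Sum over $\tau$, and repeat the argument with reversed signs for $t<0$. The remaining points satisfy $|t|<1/n$ or $|x|>R$, and have total probability at most $C/n$. ∎

### A.9 Proofs of Theorems 1 and 2 and Corollary 1

By Proposition 1, there is a constant $C_0$ such that $V_n\le L^{C_0}B_n$ with probability at least $1-C/L^2$. On this event, every $K$-optimal network has norm at most $B=KL^{C_0}B_n$. Since $K\le n^\varepsilon$, this number is a budget, with $T=KL^{C_0+1}$.

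Apply Propositions 2 and 3 with this budget, and also with the budget obtained for $K=1$. All the required events hold together with probability at least $1-C/L^2-C/n\ge1-1/L$.

The lower bound on $V_n$ is the norm bound of Proposition 2 for $K=1$. The error bounds of Theorem 1 follow from Proposition 2 and Claim 1 of Proposition 3, because
$$B_n^p/n=n^{-\frac\kappa{\kappa+p}},\qquad B_n^q/n=n^{-\frac{\kappa+p-q}{\kappa+p}}.$$
Under Assumption 3, Lemma 5 makes Claim 3 applicable to every max-margin network. This proves Theorem 2.

Finally, if a max-margin network has width $M\le n$, Proposition 2 and Claim 2 give $L^{-C}B_n^p\le CML$. If its width exceeds $n$, the required bound holds because $B_n^p\le n$. For half-spaces, Proposition 2 also gives $\int|w|\,d|\mu|\ge L^{-C}B_n$, while $\|\mu\|\le L^{C_0}B_n$. This proves Corollary 1. ∎
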